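# Accelerated gradient methods with small-dimensional relaxation oracle: the optimal constant beyond Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an objective that is $L$-smooth in an arbitrary norm, the accelerated method with line search of Nesterov, Gasnikov, Guminov and Dvurechensky has error at most $4LV/N^2$. Here $V$ is the prox-distance to a solution. We lower the leading constant from $4$ to $2$ for convex objectives in a class of proximal setups that includes $\ell_p$ and Schatten norms with $1<p\le2$, the $\ell_1$ norm and the nuclear norm. The new method performs one line search per iteration and does not know $L$. If $L$ is known, the line search can be removed. We also give a universal method for Hölder continuous gradients whose only input is the starting point. Finally, we prove matching lower bounds for every Schatten norm with $1<p<2$. In particular, the dimension-free minimax error of smooth convex minimization in this norm is asymptotically $LR^2/((p-1)N^2)$, where $R$ bounds the distance to a solution.

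**Keywords:** accelerated gradient descent, line search, non-Euclidean setup, Schatten norms, lower complexity bounds

## 1. Introduction

Methods with the optimal rate $O(1/N^2)$ for smooth convex minimization have been known since the early 1980s [11, 12]. The optimal constant in this rate was found much later, for the Euclidean norm [3, 5, 8]. For other norms, the best guarantee we know has had the same leading term since [13]:

$$f(x^N)-f_*\le \frac{4LV}{N^2}.\tag{1}$$

Nesterov, Gasnikov, Guminov and Dvurechensky [14, Theorems 1 and 3] obtained (1) with a small-dimensional relaxation oracle (sDR-oracle), that is, exact minimization over sets of small dimension. Their method AGMsDR makes two line searches per iteration, does not use $L$, and needs only $1$-weak quasi-convexity.

In this paper we prove that, for convex objectives, the constant in (1) can be brought arbitrarily close to $2$ in every *regular* proximal setup. The standard $\ell_p$ and Schatten setups are regular uniformly in the dimension, although their norms become arbitrarily far from Euclidean as the dimension grows. The idea is that most updates are small compared with the accumulated sum of gradients. The Hessian of the conjugate prox-function at this sum can therefore serve as a local inner product.

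Next, we construct a universal method with a four-dimensional relaxation. For a convex objective with $\nu$-Hölder gradient, its error is at most

$$(1+o(1))\,(1+\nu)^\nu\,\frac{MV^{(1+\nu)/2}}{N^{(1+3\nu)/2}}.$$

The universal method of [14] needs the target accuracy and has the constant $2^{1+2\nu}\big(\frac{1-\nu}{1+\nu}\big)^{(1-\nu)/2}$.

Finally, we show that these constants are optimal for each Schatten norm with $1<p<2$, among deterministic methods with relaxations of any dimension. As far as we know, no exact leading constant for smooth convex minimization was previously known for a fixed non-Euclidean norm.

The improvement is asymptotic in $N$ and uses convexity. For $1$-weakly-quasi-convex objectives we retain the leading constant $4$. We do not claim optimality for vector $\ell_p$ norms or for the nuclear norm.

**Related work.** The Euclidean constant $2$ is attained by the optimized gradient method [5, 8], and Drori [3] proved the matching lower bound. Versions with line and subspace search are in [4]. Park, Park and Ryu [15] extend the gain to linear coupling with a quadratic norm. Our corrected function values in Section 2 follow their Lyapunov function. The accelerated mirror descent of [9] allows general norms and has the constant $4$. Zoll and Grimmer [18] optimize the constants for Euclidean Hölder classes.

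Our universal method descends from the subspace methods of [10, 11], which were analyzed for weakly-quasi-convex functions in [6]. Richtárik and Mahran [17] study a normalized Euclidean version and obtain (1). We adapt their summation argument. Lower bounds for $\ell_p$ and Schatten norms, tight up to logarithmic factors, are due to Guzmán and Nemirovski [7].

Section 2 treats smooth objectives and Section 3 presents the universal method. Section 4 verifies regularity, and Section 5 proves the lower bound.

**Notation.** The space $E$ is finite-dimensional, with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. For $g\in E^*$, $g^\#$ is a unit vector with $\langle g,g^\#\rangle=\|g\|_*$. We minimize a differentiable function $f$ that has a minimizer $x_*$, with $f_*=f(x_*)$, and satisfies

$$\|\nabla f(x)-\nabla f(y)\|_*\le M\|x-y\|^\nu\tag{2}$$

for some $\nu\in(0,1]$. When $\nu=1$ we write $L$ for $M$ and call $f$ $L$-smooth. The function is $\gamma$-weakly-quasi-convex if $\gamma(f(x)-f_*)\le\langle\nabla f(x),x-x_*\rangle$ for all $x$. Convex functions satisfy this with $\gamma=1$.

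The prox-function is $d(x)=\frac12|x|^2$, where $|\cdot|$ is a norm such that $d$ is $1$-strongly convex with respect to $\|\cdot\|$. We center it at the starting point and put $V=d(x_*-x^0)$. Its conjugate $\phi(s)=\frac12|s|_*^2$ is differentiable, and

$$0\le B(s,h):=\phi(s+h)-\phi(s)-\langle h,\nabla\phi(s)\rangle\le\tfrac12\|h\|_*^2.\tag{3}$$

In particular, $|h|_*\le\|h\|_*$. For a symmetric operator $H:E^*\to E$ we write $H[h,h']=\langle h,Hh'\rangle$ and $H[h]=H[h,h]$.

We call the setup *regular with modulus $\rho$* if $\phi$ is twice continuously differentiable outside the origin and

$$\big|(\nabla^2\phi(s+u)-\nabla^2\phi(s))[h,h']\big|\le\rho\Big(\frac{\|u\|_*}{|s|_*}\Big)\|h\|_*\|h'\|_*\quad\text{whenever }\|u\|_*<|s|_*,\tag{4}$$

where $\rho$ is nondecreasing and $\rho(t)\to0$ as $t\to0$. By (3), $0\le\nabla^2\phi(s)[h]\le\|h\|_*^2$. We use the convention $\nabla^2\phi(0)=0$.

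All methods stop if they meet a zero gradient. Such a point is a minimizer under weak quasi-convexity, and we omit this case below.

## 2. Adaptive methods for smooth optimization

In this section $f$ is $L$-smooth and the setup is regular.

> **Algorithm 1.** *Input:* $x^0$, $\varepsilon\in(0,1/10]$, any $L_{-1}\in(0,L]$.
>
> Set $s^0=0$, $A_0=0$, $F_0=f(x^0)$. For $k\ge0$:
>
> 1. Set $v^k=x^0-\nabla\phi(s^k)$. Let $y^k$ minimize $f$ on the segment $[x^k,v^k]$. Set $g^k=\nabla f(y^k)$ and $G_k=\|g^k\|_*$.
> 2. Set $H_k=(1-\varepsilon)\nabla^2\phi(s^k)+\varepsilon\,(g^k)^\#\otimes(g^k)^\#$.
> 3. Let $L_k$ be the least of the numbers $(1+\varepsilon)^jL_{k-1}$, $j=0,1,\dots$, for which
> $$f(y^i+h)\le f(y^i)+\langle g^i,h\rangle+\tfrac{L_k}2\|h\|^2\tag{5}$$
> holds with $i=k$, $h=-H_kg^k/L_k$ and, if $k\ge1$, with $i=k-1$, $h=H_{k-1}(g^k-g^{k-1})/L_k$.
> 4. Set $x^{k+1}=y^k-H_kg^k/L_k$ and $F_{k+1}=f(y^k)-H_k[g^k]/(2L_k)$.
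> 5. Let $a_k$ be the largest root of
> $$B(s^k,ag^k)+\tfrac\varepsilon8a^2G_k^2=A_k(F_k-F_{k+1})+a\,(f(y^k)-F_{k+1}).\tag{6}$$
> 6. Set $A_{k+1}=A_k+a_k$ and $s^{k+1}=s^k+a_kg^k$.

Step 1 is taken from AGMsDR. An iteration uses one gradient and one line search. Step 3 uses only function values, $O(N+\log_{1+\varepsilon}(L/L_{-1}))$ of them in $N$ iterations, and gives $L_k\le(1+\varepsilon)L$.

We have $0\le H_k[h]\le\|h\|_*^2$. The Cauchy–Schwarz inequality for the form $H_k$ then gives $\|H_kh\|^2\le H_k[h]$. Also $H_k[g^k]\ge\varepsilon G_k^2$. Thus (5) and the optimality of $y^k$ imply

$$\begin{gathered}f(y^k)\le f(x^k)\le F_k,\qquad f(y^k)-F_{k+1}\ge\frac{\varepsilon G_k^2}{2L_k},\\ \langle g^k,x^k-y^k\rangle\ge0,\qquad\langle g^k,v^k-y^k\rangle\ge0.\end{gathered}\tag{7}$$

Our first statement holds without convexity. Define

$$\psi_k(x)=d(x-x^0)+\sum_{i<k}a_i\big(f(y^i)+\langle g^i,x-y^i\rangle\big).$$

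**Theorem 1.** *The iterates of Algorithm 1 satisfy*

$$A_kF_k+\frac\varepsilon8\sum_{i<k}a_i^2G_i^2\le\min_x\psi_k(x),\tag{8}$$

$$a_k^2\ge\frac{\varepsilon A_{k+1}}{2L_k},\qquad A_k\ge\frac{\varepsilon k^2}{16L}.\tag{9}$$

*Moreover, $\min_{k<N}G_k^2\le 3L(f(x^0)-f_*)/(\varepsilon N)$.*

*Proof.* By (3), the left-hand side of (6) lies between $\frac\varepsilon8a^2G_k^2$ and $a^2G_k^2$. The right-hand side is affine in $a$, and by (7) it is at least $(A_k+a)\varepsilon G_k^2/(2L_k)$ for $a\ge0$. So a positive root exists and satisfies the first inequality in (9). The second follows by summing

$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge \frac{a_k}{2\sqrt{A_{k+1}}}\ge\sqrt{\frac{\varepsilon}{16L}}.$$

Next,

$$\min\psi_k=\sum_{i<k}a_i\big(f(y^i)+\langle g^i,x^0-y^i\rangle\big)-\phi(s^k).\tag{10}$$

Therefore, by (7) and (6),

$$\begin{aligned}\min\psi_{k+1}-\min\psi_k&=a_kf(y^k)+a_k\langle g^k,v^k-y^k\rangle-B(s^k,a_kg^k)\\&\ge A_{k+1}F_{k+1}-A_kF_k+\tfrac\varepsilon8a_k^2G_k^2.\end{aligned}\tag{11}$$

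Summation gives (8). The last claim follows by summing $F_k-F_{k+1}\ge\varepsilon G_k^2/(2L_k)$. ∎

Convexity allows the operator $H_k$ to contribute a second time, at the next iteration.

**Lemma 1.** *Let $f$ be convex, $y\in E$ and $g=\nabla f(y)$. If (5) holds with $i=k$ and $h=H_k(g-g^k)/L_k$, then*

$$F_{k+1}\ge f(y)+\langle g,x^{k+1}-y\rangle+\frac{H_k[g]}{2L_k}.$$

*Proof.* Combine (5) with $f(y^k+h)\ge f(y)+\langle g,y^k+h-y\rangle$ and $\|h\|^2\le H_k[g-g^k]/L_k^2$. This gives

$$f(y^k)\ge f(y)+\langle g,y^k-y\rangle+\frac{H_k[g-g^k]}{2L_k}.$$

Expand the quadratic form and use step 4. ∎

We can now prove the main upper bound.

**Theorem 2.** *There is $N_0$, depending only on $\varepsilon$ and $\rho$, such that for every convex $L$-smooth $f$ and all $N\ge N_0$, Algorithm 1 satisfies*

$$f(x^N)-f_*\le(1+6\varepsilon)\frac{2LV}{N^2}.$$

*If $f$ is only $1$-weakly-quasi-convex, the same holds with $4$ in place of $2$.*

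*Proof.* Put $\kappa=2$ in the convex case and $\kappa=1$ otherwise. Constants in $O(\cdot)$ depend only on $\varepsilon$ and $\rho$. By (8), (10) and weak quasi-convexity,

$$A_k(F_k-f_*)+\frac\varepsilon8\sum_{i<k}a_i^2G_i^2\le\langle s^k,x^0-x_*\rangle-\phi(s^k)\le\min\big\{V,\sqrt{2V}\,|s^k|_*\big\}.\tag{12}$$

We may assume that $F_N-f_*>LV/N^2$, since otherwise the claim holds. The sequence $F_k$ is nonincreasing, so (9) and (12) give

$$|s^k|_*^2\ge\frac{\varepsilon^6V}{512}\quad(\varepsilon N\le k\le N),\qquad\sum_{i<N}a_i^2G_i^2\le\frac{8V}\varepsilon.$$

Fix $\tau\in(0,1)$ with $\rho(\tau)\le\varepsilon/12$. These two estimates show that all but $O(1)$ indices $k\in[\varepsilon N,N)$ satisfy

$$\max\{a_{k-1}G_{k-1},\,a_kG_k\}\le\tau|s^k|_*.$$

Consider such an index, and set $Q_k=\nabla^2\phi(s^k)[g^k]$ and $\tilde Q_k=Q_k+\frac{5\varepsilon}{12}G_k^2>0$. From (4) and Taylor's formula,

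$$\begin{gathered}B(s^k,a_kg^k)+\tfrac\varepsilon8a_k^2G_k^2\le\tfrac12a_k^2\tilde Q_k,\\ H_k[g^k]=(1-\varepsilon)Q_k+\varepsilon G_k^2,\qquad H_{k-1}[g^k]\ge(1-\varepsilon)Q_k-\tfrac\varepsilon6G_k^2.\end{gathered}\tag{13}$$

Suppose also that $L_k=L_{k-1}$. In the convex case, Lemma 1 at index $k-1$ with $y=y^k$, together with (7), gives $F_k-f(y^k)\ge H_{k-1}[g^k]/(2L_k)$. In the other case we use $F_k\ge f(y^k)$. In both cases

$$F_k-F_{k+1}\ge\frac{\kappa(1-\varepsilon)}{2L_k}\tilde Q_k.$$

Now (6) and (13) yield

$$a_k^2\ge c^2A_k,\qquad c^2:=\frac{\kappa(1-\varepsilon)}{(1+\varepsilon)L}.\tag{14}$$

By (9), inequality (14) also holds whenever $L_k\le\varepsilon L/4$. There are at most $2+\log_{1+\varepsilon}(4/\varepsilon)$ indices with $L_k>\max\{L_{k-1},\varepsilon L/4\}$. Thus (14) holds for all but $O(1)$ indices in $[\varepsilon N,N)$. At these indices, by (9),

$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac c2-\frac{c^2}{8\sqrt{A_k}}\ge\frac c2\big(1-O(1/N)\big).$$

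Hence $\sqrt{A_N}\ge\frac c2((1-\varepsilon)N-O(1))$, and (12) gives

$$f(x^N)-f_*\le\frac V{A_N}\le\frac{1+\varepsilon}{(1-\varepsilon)^3}\big(1+O(1/N)\big)\frac{4LV}{\kappa N^2}.$$

It remains to note that $(1+\varepsilon)/(1-\varepsilon)^3<1+6\varepsilon$ for $0<\varepsilon\le1/10$. ∎

### 2.1. Removing the line search

Suppose that $f$ is convex and $L$ is known. Set $L_k=L$ and $\bar H_0=0$, and modify iteration $k$ as follows. Let $b>0$ solve $Lb^2=(1-\varepsilon)(2A_k+b)$, and take

$$y^k=\frac{A_kx^k+bv^k}{A_k+b}.$$

Compute $H_k$ as before, and denote the results of step 4 by $\hat x$ and $\hat F$. Consider the inequality

$$B(s^k,\theta bg^k)+\tfrac\varepsilon8(\theta bG_k)^2\le\frac\theta{2L}\Big(A_k\bar H_k[g^k]+(A_k+b)H_k[g^k]\Big).\tag{15}$$

It always holds for $\theta=\varepsilon/4$, by (3) and $Lb^2\le2(A_k+b)$. Take $\theta=1$ if (15) permits it, and $\theta=\varepsilon/4$ otherwise. Perform step 6 with $a_k=\theta b$, and set

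$$(x^{k+1},F_{k+1},\bar H_{k+1})=\frac{(1-\theta)A_k}{A_{k+1}}(x^k,F_k,\bar H_k)+\frac{\theta(A_k+b)}{A_{k+1}}(\hat x,\hat F,H_k).$$

Each iteration makes one call to the ordinary first-order oracle.

**Theorem 3.** *For this method and $N\ge N_0(\varepsilon,\rho)$, the point $x^k$, $k\le N$, with the least $F_k$ has error at most $(1+6\varepsilon)2LV/N^2$.*

*Proof.* For all $y\in E$,

$$F_k\ge f(y)+\langle\nabla f(y),x^k-y\rangle+\frac{\bar H_k[\nabla f(y)]}{2L}.$$

Indeed, this holds for $k=0$, it holds for $(\hat x,\hat F,H_k)$ by Lemma 1, and it is preserved by averaging. Taking $y=x^k$ gives $F_k\ge f(x^k)$. Taking $y=y^k$ gives

$$a_k\langle g^k,v^k-y^k\rangle=\theta A_k\langle g^k,y^k-x^k\rangle\ge\theta A_k\Big(f(y^k)-F_k+\frac{\bar H_k[g^k]}{2L}\Big).$$

With (15), this proves (11) and hence (12). Also $a_k^2\ge\varepsilon^2A_{k+1}/(32L)$, so $A_k\ge\varepsilon^2k^2/(128L)$.

We may assume that $F_k-f_*>LV/N^2$ for all $k\le N$. Keep $\tau$ as above and choose $J$ with $(1-\varepsilon/4)^J\le\varepsilon/12$. By (12), $|s^k|_*^2\ge 2^{-15}\varepsilon^8V$ for $\varepsilon N\le k\le N$, and $\sum_{i<N}a_i^2G_i^2\le 8V/\varepsilon$. So all but $O(1)$ indices $k\in[\varepsilon N,N)$ satisfy $k\ge J$ and

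$$\frac4\varepsilon\sum_{i=k-J}^ka_iG_i\le\tau|s^k|_*.$$

For such $k$, (4) gives $H_i[g^k]\ge(1-\varepsilon)Q_k-\frac\varepsilon{12}G_k^2$ for $k-J\le i<k$. Every new triple enters the average with weight at least $\varepsilon/4$, so these operators have total weight at least $1-\varepsilon/12$ in $\bar H_k$. Moreover, $bG_k\le\tau|s^k|_*$. Thus (13) holds with $b$ in place of $a_k$ and $\bar H_k$ in place of $H_{k-1}$.

For $\theta=1$, the right-hand side of (15) is then at least $(1-\varepsilon)(2A_k+b)\tilde Q_k/(2L)=b^2\tilde Q_k/2$. So $\theta=1$ is accepted, and (14) holds with $\kappa=2$. Summing the increments of $\sqrt{A_k}$ as in Theorem 2 finishes the proof. ∎

## 3. Universal methods

We now assume (2) with unknown $\nu$ and $M$. We also assume that the auxiliary minima below are attained, as they are when $f$ has bounded level sets.

> **Algorithm 2.** *Input:* $x^0$.
>
> Set $s^0=0$, $z^0=0$. For $k\ge0$:
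>
> 1. Set $g^k=\nabla f(x^k)$ and find $a_k>0$ with $|s^k+a_kg^k|_*^2=k+1$.
> 2. Set $s^{k+1}=s^k+a_kg^k$ and $z^{k+1}=\nabla\phi(s^{k+1})$.
> 3. Let $x^{k+1}$ minimize $f$ over $x^0+\operatorname{span}\{x^k-x^0,(g^k)^\#,z^k,z^{k+1}\}$.

The gradient $g^{k+1}$ annihilates the span in step 3. Put $G_k=\|g^k\|_*$. In a regular setup, define $\theta_k=0$ for $k<16$ and

$$\theta_k=\max\Big\{0,\,1-32\rho\Big(\frac4{\sqrt{k+1}}\Big)\Big\}\quad(k\ge16),\qquad N_\rho=\sum_{k<N}\theta_k.$$

Then $N_\rho/N\to1$.

**Lemma 2.** *In any setup, $a_kG_k\ge1$. In a regular setup, $a_ka_{k+1}\|g^{k+1}-g^k\|_*^2\ge2\theta_k$.*

*Proof.* Since $\langle g^k,z^k\rangle=0$, we have $B(s^k,a_kg^k)=1/2$. The first claim follows from (3).

Put $u=a_kg^k$, $w=a_{k+1}g^{k+1}$ and $e=\|g^{k+1}-g^k\|_*$. Testing against $(g^k)^\#$ gives $e\ge G_k$, and hence $e\ge G_{k+1}/2$. So $a_ka_{k+1}e^2\ge\|u\|_*\|w\|_*/2$. This proves the second claim if $\|u\|_*\ge4$ or $\|w\|_*\ge4$.

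Otherwise we may assume $\theta_k>0$. Let $H=\nabla^2\phi(s^{k+1})$ and $\bar\rho=\rho(4/\sqrt{k+1})$. Write the identities

$$B(s^k,u)=B(s^{k+1},w)=\tfrac12,\qquad\langle w,z^{k+1}-z^k\rangle=0$$

as integrals of $\nabla^2\phi$ and apply (4). We obtain $H[u],H[w]\ge1-16\bar\rho$ and $|H[u,w]|\le16\bar\rho$. With $\lambda=\sqrt{a_k/a_{k+1}}$,

$$a_ka_{k+1}e^2\ge H[\lambda w-\lambda^{-1}u]\ge(\lambda^2+\lambda^{-2})(1-16\bar\rho)-32\bar\rho\ge2\theta_k.\qquad∎$$

**Theorem 4.** *Let $f$ satisfy (2). If $f$ is $\gamma$-weakly-quasi-convex, then Algorithm 2 satisfies, without any regularity assumption,*

$$f(x^N)-f_*\le(1+\nu)^\nu\frac{M\,(2V/\gamma^2)^{(1+\nu)/2}}{N^{(1+3\nu)/2}}.$$

*If $f$ is convex, the setup is regular and $N_\rho>0$, then*

$$f(x^N)-f_*\le(1+\nu)^\nu\frac{M\,\big((N+1)V\big)^{(1+\nu)/2}}{N_\rho^{1+2\nu}}.$$

*Proof.* Put $\Delta_k=f(x^k)-f_*$ and $r=1+1/\nu$. We may assume $\Delta_N>0$. Since $\langle g^k,x^k-x^0\rangle=0$,

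$$\gamma\sum_{k<j}a_k\Delta_k\le\langle s^j,x^0-x_*\rangle\le\sqrt{2Vj}\qquad(j\le N+1).\tag{16}$$

By (2), $f(x^k+h)\le f(x^k)+\langle g^k,h\rangle+\frac M{1+\nu}\|h\|^{1+\nu}$. The left-hand side is at least $f(x^{k+1})$ when $h$ is parallel to $(g^k)^\#$. In the convex case it is at least $f(x^{k+1})+\langle g^{k+1},h\rangle$ for all $h$, because $\langle g^{k+1},x^k-x^{k+1}\rangle=0$. Optimizing over $h$ gives

$$\Delta_k-\Delta_{k+1}\ge\tfrac1rM^{-1/\nu}e_k^r,\tag{17}$$

where $e_k=G_k$ in the first case and $e_k=\|g^{k+1}-g^k\|_*$ in the second.

Let $w_k=\sqrt{\Delta_k\Delta_{k+1}}/e_k$. The inequality $\sinh(t/\nu)\ge\nu^{-1}\sinh t$ at $t=\frac12\ln(\Delta_k/\Delta_{k+1})$ yields

$$\Delta_{k+1}^{-1/\nu}-\Delta_k^{-1/\nu}\ge\frac{\Delta_k-\Delta_{k+1}}{\nu(\Delta_k\Delta_{k+1})^{r/2}}\ge\frac{M^{-1/\nu}}{1+\nu}\,w_k^{-r}.$$

Sum over $k<N$ and apply Jensen's inequality with weights $\omega_k\in[0,1]$:

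$$(1+\nu)\Big(\frac M{\Delta_N}\Big)^{1/\nu}\ge\sum_{k<N}\omega_kw_k^{-r}\ge\frac{(\sum_{k<N}\omega_k)^{1+r}}{(\sum_{k<N}\omega_kw_k)^r}.\tag{18}$$

In the first case take $\omega_k=1$. Lemma 2 gives $w_k\le a_k\Delta_k$, so $\sum_{k<N} w_k\le\sqrt{2VN}/\gamma$ by (16). In the second case take $\omega_k=\theta_k\le\sqrt{\theta_k}$. Then Lemma 2 and (16) give

$$\sum_{k<N}\theta_kw_k\le\frac1{\sqrt2}\sum_{k<N}\sqrt{a_k\Delta_k\,a_{k+1}\Delta_{k+1}}\le\frac1{\sqrt2}\sum_{k\le N}a_k\Delta_k\le\sqrt{(N+1)V}.$$

Substitution in (18) proves both bounds. ∎

**Remark 1.** For $\nu=\gamma=1$, the first bound is exactly (1) and the second is $(2+o(1))LV/N^2$. Summing (17) with $e_k=G_k$ over $\lceil2N/3\rceil\le k\le N$ bounds the least $G_k^2$ in this range by $54L^2V/N^3$ and $(27+o(1))L^2V/N^3$, respectively. The constant in [14, Theorem 3] is $64$.

## 4. Application to the standard proximal setups

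Let $1<p<2$ and $q=p/(p-1)$. Let $\|\cdot\|_p$ be the Schatten norm on real symmetric $n\times n$ matrices. The Ball–Carlen–Lieb inequality [1],

$$\tfrac12\big(\|X+Y\|_p^2+\|X-Y\|_p^2\big)\ge\|X\|_p^2+(p-1)\|Y\|_p^2,$$

says that $d(X)=\|X\|_p^2/(2(p-1))$ is $1$-strongly convex. Its conjugate is $\phi(S)=\|S\|_q^2/(2(q-1))$.

Higher differentiability of Schatten norms was established in [16]. We give a direct proof of the uniform estimate that we need. It uses the classical inequality for decreasingly ordered singular values (see [2]):

$$|\operatorname{tr}(X_1\cdots X_r)|\le\sum_j\sigma_j(X_1)\cdots\sigma_j(X_r).\tag{19}$$

**Theorem 5.** *This setup is regular with $\rho(t)=C_pt^\alpha$, where $\alpha=\min\{1,(q-2)/2\}$ and $C_p$ does not depend on $n$. If $q$ is an even integer, one may take $\rho(t)=6\sqrt q\,t$.*

*Proof.* Let $P(S)=\operatorname{tr}|S|^q$, and fix an integer $\ell$ with $2\ell\ge q+1$. For $\lambda>0$ define the contractions

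$$Z=\mathrm i\lambda(S-\mathrm i\lambda I)^{-1},\qquad U=I+Z=S(S-\mathrm i\lambda I)^{-1}.$$

A change of variable for each eigenvalue gives

$$P(S)=c_q\int_0^\infty\operatorname{tr}\big((U^*U)^\ell\big)\lambda^{q-1}\,d\lambda.$$

The resolvent identity reads

$$U(S)-U(S')=Z(S)-Z(S')=\frac{\mathrm i}\lambda Z(S)(S-S')Z(S').$$

So the second derivative of $\operatorname{tr}((U^*U)^\ell)$ in directions $X,X'$ is $\lambda^{-2}$ times a fixed finite combination of traces of products. Each product contains $X$, $X'$, at least $2\ell-2$ factors $U$ or $U^*$, and some factors $Z$ or $Z^*$. Since $\sigma_j(U)\le\min\{1,\sigma_j(S)/\lambda\}$ and $2<q<2\ell$, we may differentiate twice under the integral.

Replace $S$ by $S'$ in each product, one factor at a time. Every resulting term has at least $2\ell-3$ factors of type $U$ and one difference factor. The $j$-th singular value of the difference factor is at most

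$$\min\{2,\sigma_j(S-S')/\lambda\}\le2(\sigma_j(S-S')/\lambda)^\alpha.$$

Put $b_j=\sigma_j(S)+\sigma_j(S')$. By (19) and Hölder's inequality,

$$\begin{aligned}\big|(\nabla^2P(S)-\nabla^2P(S'))[X,X']\big|&\le C\sum_j\sigma_j(X)\sigma_j(X')\sigma_j(S-S')^\alpha\int_0^\infty\min\{1,b_j/\lambda\}^{2\ell-3}\lambda^{q-3-\alpha}d\lambda\\&=C'\sum_j\sigma_j(X)\sigma_j(X')\sigma_j(S-S')^\alpha\, b_j^{q-2-\alpha}\\&\le C'\|X\|_q\|X'\|_q\|S-S'\|_q^\alpha\,(\|S\|_q+\|S'\|_q)^{q-2-\alpha}.\end{aligned}$$

The constants depend only on $q$. The functions $P$, $\nabla P$ and $\nabla^2P$ vanish at zero. Hence they are bounded and $\alpha$-Hölder on bounded sets, uniformly in $n$. By the chain rule, $\nabla^2\phi$ is uniformly $\alpha$-Hölder on $\{1/2\le\|S\|_q\le3/2\}$. It is also bounded and homogeneous of degree zero, which proves the first claim.

For even $q$, we have $P(S)=\mathcal T(S,\dots,S)$ for a symmetric $q$-linear form $\mathcal T$, of norm at most $1$ by (19). With $\hat S=S/\|S\|_q$,

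$$\nabla^2\phi(S)[X,X']=\mathcal T(\hat S,\dots,\hat S,X,X')-\frac{q-2}{q-1}\,\mathcal T(\hat S,\dots,\hat S,X)\,\mathcal T(\hat S,\dots,\hat S,X').$$

This form is $3(q-2)$-Lipschitz in $\hat S$. A perturbation of norm $t|S|_*$ changes $\hat S$ by at most $2t/\sqrt{q-1}$, which gives the second claim. ∎

**Remark 2.** Restriction to diagonal matrices gives Theorem 5 for $\ell_p$. For the $\ell_1$ and nuclear norms with $n\ge3$, take the standard prox-function $d(X)=n^{2/q}\|X\|_p^2/(2(p-1))$ with $q=2\lceil\ln n\rceil$. Since $n^{-1/q}\|S\|_q\le\|S\|_\infty$, the modulus $6\sqrt q\,t$ remains valid. Thus $N_\rho\ge N-O(\sqrt{N\ln n})$ in Theorem 4, and the gain is realized once $N\gg\ln n$.

## 5. Lower complexity bounds

We consider deterministic methods that make $N$ calls to the first-order oracle and then return a point. Before each call, and before returning, a method may adaptively inspect the entire restriction of $f$ to affine subspaces through $x^0$ of total dimension at most $D$. We call $D$ the *width*. Ordinary first-order methods have width $0$. AGMsDR and Algorithms 1 and 2 have bounded width.

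**Theorem 6.** *Let $1<p<2$, $0<\nu\le1$ and $\zeta\in(0,1)$. For all $N\ge N_0(p,\nu,\zeta)$ and every $D$, there is $n$ with the following property. For any $M,R>0$ and any method of width $D$ on symmetric $n\times n$ matrices, there is a convex $f$ that satisfies (2) in the Schatten $p$-norm and has $\|x_*-x^0\|_p\le R$, on which the error of the method is at least*

$$(1-\zeta)(1+\nu)^\nu\frac{M}{N^{(1+3\nu)/2}}\Big(\frac{R^2}{2(p-1)}\Big)^{(1+\nu)/2}.$$

The construction groups the gradients into long blocks. Within a block they span an exactly Euclidean subspace. The blocks are then placed so that the Ball–Carlen–Lieb inequality is asymptotically tight.

We use the smoothed maximum

$$\operatorname{smax}_w(z)=\max\Big\{\langle\lambda,z\rangle-\tfrac w2\|\lambda\|_2^2:\ \lambda\ge0,\ \textstyle\sum_j\lambda_j=1\Big\}.$$

It is convex and nondecreasing. Its gradient is the maximizer $\lambda(z)$, which is $1/w$-Lipschitz. Moreover,

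$$z_j-\tfrac w2\le\operatorname{smax}_w(z)\le\max_lz_l,\qquad z_l\le z_j-w\ \Longrightarrow\ \lambda_l(z)=0.\tag{20}$$

The implication holds because otherwise moving mass from $l$ to $j$ would increase the maximized function.

**Lemma 3.** *Let $\sigma>0$, $h=\sigma^\nu/\sqrt2$ and $\delta=\frac\nu{1+\nu}\sigma^{1+\nu}$. For every $m$ there is a convex differentiable function $\Phi$ on $\mathbb R^m$ such that:*

1. *$\|\nabla\Phi(x)\|_2\le h$ and $\|\nabla\Phi(x)-\nabla\Phi(x')\|_2\le\|x-x'\|_2^\nu$;*
2. *$\Phi(x)\le h\max_jx_j$;*
3. *if $x_j=\dots=x_m=0$, then $\Phi(x)\ge-m\delta$ and $\partial_l\Phi(x)=0$ for all $l>j$.*

*Proof.* For $t>0$ put $b=t/\sqrt2$ and

$$\Phi^t(x)=\operatorname{smax}_{b^2}\big((bx_j-(j-1)b^2)_{j\le m}\big).$$

This is a constant-scale variant of Drori's function [3]. Its gradient is $1$-Lipschitz, has norm at most $b$, and ranges over a set of diameter at most $t$. By (20), it has properties 2 and 3 with $b$ and $b^2$ in place of $h$ and $\delta$.

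Let $\mu$ have density $\nu(1-\nu)t^{\nu-2}$ on $(0,\sigma)$ and an atom of mass $\nu\sigma^{\nu-1}$ at $\sigma$. Direct integration gives, for $u\ge0$,

$$\int\min\{u,t\}\,d\mu(t)=\min\{u,\sigma\}^\nu,\qquad\int\frac t{\sqrt2}\,d\mu(t)=h,\qquad\int\frac{t^2}2\,d\mu(t)=\delta.$$

Therefore $\Phi=\int\Phi^t\,d\mu(t)$ has all three properties. ∎

*Proof of Theorem 6.* Take $x^0=0$. By rescaling the function and its argument, it suffices to treat one pair $(M,R)$ for each $N$. For the same reason we may normalize the trace by $\operatorname{tr}I=1$, both in the norms and in the pairing. Fix a number of blocks $T$, and set $m=\lfloor N/T\rfloor+1$ and $K=(N+1)(D+1)+m$.

*The matrices.* There is a linear map $u\mapsto C(u)$ from $\mathbb R^K$ to traceless real symmetric matrices of size $2^K$ with

$$C(u)C(u')+C(u')C(u)=2\langle u,u'\rangle I.$$

The standard choice sends the $l$-th basis vector to $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)^{\otimes(l-1)}\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes I$. Let $n=2^{KT}$, and let $C_i(u)$ act as $C(u)$ on the $i$-th of $T$ tensor factors.

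For each $i\le T$, let $u_{i1},\dots,u_{im}\in\mathbb R^K$ be orthonormal vectors, to be chosen later. Put

$$\Sigma_i=C_i\Big(m^{-1/2}\sum_ju_{ij}\Big),\qquad\xi_i=1+2/i.$$

Define a Riesz-type product and its norms by

$$Y_0=3I,\qquad\eta_i=\|Y_i\|_p,\qquad Y_i=Y_{i-1}\Big(I+\frac{\xi_i}{\eta_{i-1}}\Sigma_i\Big).$$

The matrix $\Sigma_i$ has eigenvalues $\pm1$ with equal multiplicities, and $Y_{i-1}$ acts only on the first $i-1$ factors. By induction, $Y_i\succeq0$, $\eta_i\ge3$, and

$$\eta_i^p=\tfrac12\big((\eta_{i-1}+\xi_i)^p+(\eta_{i-1}-\xi_i)^p\big).$$

Thus $\eta_i$ depends only on $i$ and $p$. By strict convexity and $\xi_i\ge1$, it tends to infinity. Taylor's formula gives $\eta_i^2-\eta_{i-1}^2\to p-1$, so

$$\eta_T^2/T\to p-1\qquad(T\to\infty).\tag{21}$$

Let $W_i=(Y_{i-1}/\eta_{i-1})^{p-1}$ and $\Gamma_{ij}=W_iC_i(u_{ij})$. Then $\|W_i\|_q=1$ and $\operatorname{tr}(W_iY_{i-1})=\eta_{i-1}$. The trace factorizes over tensor factors, and $C(u)^2=\|u\|_2^2I$. Hence

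$$\Big\|\sum_j\beta_j\Gamma_{ij}\Big\|_q=\|\beta\|_2\quad(\beta\in\mathbb R^m),\qquad\langle\Gamma_{ij},Y_T\rangle=\frac{\xi_i}{\sqrt m}.\tag{22}$$

By duality, the map $\mathcal A_iX=(\langle\Gamma_{ij},X\rangle)_{j\le m}$ satisfies $\|\mathcal A_iX\|_2\le\|X\|_p$.

*The objective.* Let $\Phi_i,h_i,\delta_i$ be given by Lemma 3 with $\sigma=1/(i+1)$. Set $c_i=m\,i^{-\nu}/(1+\nu)$, $w=\sqrt m$, and

$$z_i(X)=c_i+\Phi_i(\mathcal A_iX),\qquad f(X)=\operatorname{smax}_w\big(z_1(X),\dots,z_T(X),0\big).$$

We have the strict inequalities $i^{-\nu}-(i+1)^{-\nu}>\nu(i+1)^{-1-\nu}$ and $\xi_i>(1+1/i)^\nu$. So for fixed $T$ and large $N$,

$$c_i-m\delta_i\ge c_{i+1}+w,\qquad\frac{\sqrt2\,m}{1+\nu}h_i\xi_i\ge c_i+w\qquad(i\le T).\tag{23}$$

The function $f$ is convex, with $\nabla f(X)=\sum_{i\le T}\lambda_i(X)\mathcal A_i^*\nabla\Phi_i(\mathcal A_iX)$. Let $t=\|X-X'\|_p$. Since $h_i\le1$, each $z_i$ is $1$-Lipschitz, so $\sum_{i\le T}|\lambda_i(X)-\lambda_i(X')|\le\min\{2,Tt/w\}$. By (22) and Lemma 3,

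$$\|\nabla f(X)-\nabla f(X')\|_q\le t^\nu+\min\{2,Tt/w\}\le Mt^\nu,\qquad M:=1+2(T/\sqrt m)^\nu.$$

At $x_*=-\frac{\sqrt2\,m^{3/2}}{1+\nu}Y_T$, property 2, (22) and (23) give $z_i\le-w$ for all $i\le T$. By (20), $\nabla f(x_*)=0$ and $f_*=-w/2$. We take

$$R:=\|x_*\|_p=\frac{\sqrt2\,m^{3/2}\eta_T}{1+\nu}.$$

Neither $M$ nor $R$ depends on the vectors $u_{ij}$.

*The resisting oracle.* List the matrices $\Gamma_{ij}$ lexicographically as $\Gamma_1,\dots,\Gamma_{mT}$. Suppose that $\langle\Gamma_l,X\rangle=0$ for all $l\ge k$, where $k$ lies in block $i$. By Lemma 3 and (23), $z_i(X)\ge c_{i+1}+w$, while $z_{i'}(X)\le c_{i+1}$ for $i'>i$. So later blocks have zero weight. By property 3, $\nabla f(X)$ is a combination of $\Gamma_1,\dots,\Gamma_k$. Its coefficients and the value $f(X)$ depend only on the numbers $\langle\Gamma_l,X\rangle$ with $l<k$.

Run the method, and answer each query as though all matrices not yet chosen annihilate it. When the $k$-th first-order query arrives, choose $\Gamma_k=W_iC_i(u_{ij})$ so that it annihilates all subspaces and points named so far, including this one. The matrix $W_i$ is already fixed, so these are linear conditions on $u_{ij}$. Together with orthogonality to the earlier vectors of the block, there are fewer than $K$ of them. A suitable unit vector therefore exists.

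When the method returns $\hat X$, choose the remaining matrices in the same way, annihilating $\hat X$ as well. By the property established above, all answers agree with the resulting function $f$. Since $N<mT$, the last coordinate of $\mathcal A_T\hat X$ is zero. Hence, by (20), Lemma 3 and (23),

$$f(\hat X)-f_*\ge z_T(\hat X)\ge c_{T+1}=\frac{m}{(1+\nu)(T+1)^\nu}.$$

For fixed $T$, we have $M\to1$ and $N/m\to T$ as $N\to\infty$. Thus

$$\frac{c_{T+1}\,N^{(1+3\nu)/2}}{M\big(R^2/(2(p-1))\big)^{(1+\nu)/2}}\longrightarrow(1+\nu)^\nu\Big(\frac T{T+1}\Big)^\nu\Big(\frac{(p-1)T}{\eta_T^2}\Big)^{(1+\nu)/2}.$$

By (21), this limit exceeds $(1-\zeta)(1+\nu)^\nu$ when $T$ is large enough. ∎

Theorem 6 matches the convex bound of Theorem 4 for every $\nu$. For $\nu=1$, combining Theorems 3, 5 and 6 gives the following statement.

**Corollary.** *Fix $1<p<2$ and $D\ge0$. Let $\mathcal E_N(n)$ be the minimax error of methods of width $D$ on convex functions of symmetric $n\times n$ matrices that are $L$-smooth in the Schatten $p$-norm and satisfy $\|x_*-x^0\|_p\le R$. Then*

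$$\lim_{N\to\infty}N^2\sup_n\mathcal E_N(n)=\frac{LR^2}{p-1}.$$

The guarantee (1) for this class is $2LR^2/((p-1)N^2)$, which is asymptotically twice the minimax error.
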